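# ON EXACT CONVERGENCE RATES FOR DIRICHLET PROCESS MIXTURES OF REGULAR ONE-PARAMETER KERNELS

Claude

*Autonomous unpublished manuscript*

## Summary

We consider Dirichlet process mixtures over a compact interval, with a base measure whose log-density has bounded variation and a kernel subject to three regularity conditions. The conditions hold for the normal, Cauchy and logistic location kernels, for the Poisson kernel and, on suitably restricted intervals, for exponential families with a log-concave carrier. For every true mixing distribution on the interval and every sample size $n$, the squared Hellinger error of the posterior has the exact order
$$\min_{j\ge1}\{j/n+\text{squared error of the best }j\text{-component mixture}\}.$$
This rate is locally minimax everywhere in the model. It is $n^{-1/2}$ precisely at finite mixtures, and it is never slower than $\sqrt{(\log n)/n}$. The squared prior concentration rate has the order of the Cesàro mean of the squared posterior rates.

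*Key words:* Canonical moments; Chi-squared distance; Dirichlet process; Local minimax rate; Prior concentration; Rates of convergence.

## 1. Introduction

Since the work of Ghosal, Ghosh & van der Vaart (2000) and Shen & Wasserman (2001), posterior rates have usually been obtained as the larger of two sequences. The concentration rate $\phi_n$ measures the prior mass near the true density. A second rate $\eta_n$ measures the size of the model, through entropy or through the summability condition of Walker (2004). Lijoi, Prünster & Walker (2007) asked what this scheme says about the actual behaviour of the posterior. They argued that $\phi_n$ is at least of order $\sqrt{(\log n)/n}$, and took this to suggest that nonparametric priors cannot attain the parametric rate. They also conjectured that $\phi_n$ determines the overall rate, and that the posterior then matches the sieve maximum likelihood estimator.

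These questions concern logarithmic factors, so their natural testing ground is the Dirichlet process mixture (Lo, 1984) at a true density which is itself a mixture. For normal kernels, Ghosal & van der Vaart (2001) and Walker, Lijoi & Prünster (2007) proved the upper bound $(\log n)/\sqrt n$. At finite mixtures, Ascolani (2026) showed that the superfluous atoms carry mass at most $n^{-1/2}$, up to subpolynomial factors. Sharper results exist for other procedures. Zhang & Volgushev (2026) obtained the rate $n^{-1/2}$ for the nonparametric maximum likelihood estimator at a fixed finite normal or Poisson mixture. Chen & Wu (2026) showed that the minimax squared Hellinger risk for compactly supported normal mixtures has order $\log n/(n\log\log n)$.

Here we determine the posterior rate, from above and below, at every true mixing distribution on a compact interval and for a general class of analytic kernels. The constants do not depend on the truth or on $n$. Without any tuning, the Dirichlet process balances approximation error against number of components as an oracle would, and no estimator improves on it locally. For these priors $\sqrt{(\log n)/n}$ is indeed a lower bound for $\phi_n$, but it is an *upper* bound for the posterior rate.

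Two classical ideas are used: ratios of prior masses can remove a logarithm (Ghosal *et al.*, 2000, Theorem 2.4), and small prior mass forces small posterior mass (see Castillo, 2008). The difficulty is to control these ratios for the Dirichlet process. This is the content of Section 2. Section 3 deduces the rates and gives examples, and Section 4 returns to the questions above. All proofs are in the Appendix.

## 2. Two-sided bounds for the prior concentration

### 2.1. Background and notation

Let $I=[a,b]$ and let $\mathcal P$ be the set of probability measures on $I$. Let $k(x,\theta)$, $\theta\in I$, be positive, jointly measurable probability densities with respect to a measure $\lambda$. Put $f_P=\int k(\cdot,\theta)P(\mathrm d\theta)$, with distribution $F_P$, and $E_\theta u=\int u\,k(\cdot,\theta)\,\mathrm d\lambda$. The observations are i.i.d. from $f_0=f_{P_0}$, where $P_0\in\mathcal P$, and $E_0$ is the corresponding expectation. The Hellinger and $\chi^2$ distances are given by
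$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,\mathrm d\lambda,\qquad d_2(f,g)=\int g^2/f\,\mathrm d\lambda-1 .$$

We call the kernel *regular* if there is a constant $A\geq 1$ for which the following hold.

**(R1)** $d_2(f_P,f_Q)\le A\,h^2(f_P,f_Q)$ for all $P,Q\in\mathcal P$.

**(R2)** For all $P\in\mathcal P$, $t\in I$ and $u\in L_2(F_P)$ there is $v$ with $\|v\|_{L_2(F_P)}\le A\|u\|_{L_2(F_P)}$ and
$$E_\theta u-E_tu=(\theta-t)\,E_\theta v\qquad(\theta\in I).$$

**(R3)** The densities $k(\cdot,\theta)$ span an infinite-dimensional space.

Condition (R2) says that difference quotients of unbiasedly estimable functions are again unbiasedly estimable.

Under the prior $\Pi$, $P$ is a Dirichlet process with parameter $\alpha G$. Here $\alpha>0$, and $G\in\mathcal P$ has a density $\gamma$ with $\log\gamma$ of bounded variation on $I$. Uniform and truncated normal base measures qualify. The posterior is
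$$\Pi_n(S)=\frac{I_{n,S}}{I_n},\qquad I_{n,S}=\int_SR_n\,\mathrm d\Pi,\qquad I_n=I_{n,\mathcal P},\qquad R_n=\prod_{i=1}^n\frac{f_P(X_i)}{f_0(X_i)} .$$

These assumptions on the kernel and the prior are in force in Theorems 1–3. Positive constants $c,C,\dots$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $k,I,\alpha$ and $G$. They may change from line to line.

### 2.2. The bounds

Define
$$\pi(\varepsilon)=\Pi\{P:h(f_P,f_0)\le\varepsilon\},\qquad \phi_n=\inf\{\varepsilon>0:\pi(\varepsilon)\ge \mathrm e^{-n\varepsilon^2}\}.$$
The Kullback–Leibler divergence lies between $h^2$ and $d_2$, and $\int f_0\log^2(f_0/f)\,\mathrm d\lambda\le d_2(f,f_0)$. By (R1), using $\chi^2$ neighbourhoods or the usual Kullback–Leibler neighbourhoods therefore changes $\phi_n$ only by a constant factor.

Let $N(\varepsilon)$ be the smallest number of atoms of a measure $Q\in\mathcal P$ with $h(f_Q,f_0)\le\varepsilon$. At scale $\varepsilon$, the prior behaves like Lebesgue measure in dimension proportional to $N(\varepsilon)$.

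**Theorem 1.** *For every $P_0\in\mathcal P$, $\varepsilon\in(0,2]$ and $\delta\in(0,1)$,*
$$\pi(2\varepsilon)\le \mathrm e^{CN(\varepsilon)}\pi(\varepsilon),\tag{1}$$
$$\pi(\delta\varepsilon)\le (C\delta)^{cN(\varepsilon)}\pi(\varepsilon).\tag{2}$$

The proof has two main ingredients. The first $m$ canonical moments of a Dirichlet process have the law of independent beta variables, up to a factor $\mathrm e^{O(m)}$. Moreover, (R2) provides a system of rational functions, depending on $P_0$ and $\varepsilon$, whose moments describe the Hellinger ball with only constant losses.

## 3. On the determination of the posterior rate

Let $\mathcal P_j$ consist of the members of $\mathcal P$ with at most $j$ atoms, and set
$$\varepsilon_n^2=\varepsilon_n^2(P_0)=\min_{j\ge1}\Big\{\frac jn+\inf_{Q\in\mathcal P_j}h^2(f_Q,f_0)\Big\}.\tag{3}$$

**Theorem 2.** *For every $P_0\in\mathcal P$, $n\ge1$, $M\ge C$ and $\delta\in(0,1)$:*

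(i) $E_0\,\Pi_n\{h(f_P,f_0)>M\varepsilon_n\}\le\exp(-cM^2n\varepsilon_n^2)$;

(ii) $E_0\,\Pi_n\{h(f_P,f_0)\le\delta\varepsilon_n\}\le(C\delta)^{cn\varepsilon_n^2}$;

(iii) *for every estimator $\hat f_n$ there is $P\in\mathcal P$ with $h(f_P,f_0)\le\varepsilon_n$ and*
$$F_P^\infty\{h(\hat f_n,f_P)\le\delta\varepsilon_n\}\le(C\delta)^{cn\varepsilon_n^2}.$$

*In particular, $E_0\int h^2(f_P,f_0)\,\Pi_n(\mathrm dP)\asymp\varepsilon_n^2$.*

By the triangle inequality, $\varepsilon_n(P)\le2\varepsilon_n(P_0)$ on the neighbourhood in (iii). Hence the posterior, and by convexity the predictive density, attains the minimax order of risk on each such neighbourhood. It therefore does so on the whole model as well.

**Theorem 3.** *For every $P_0\in\mathcal P$:*

(i) *$n\varepsilon_n^2\asymp N(n^{-1/2})\le C\log(n+1)$, and $n\varepsilon_n^2$ is bounded if and only if $P_0$ has finite support;*

(ii) *for $n\ge C$,*
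$$\phi_n^2\asymp\frac1n\sum_{j=1}^n\varepsilon_j^2,\qquad \varepsilon_n\le C(\log n)^{-1/4}\phi_n .\tag{4}$$

If $P_0$ has $j$ atoms, then $\varepsilon_n^2\le j/n$. No separation of the atoms and no lower bound on their weights is needed.

### 3.1. Exponential families

**Proposition 1.** *The following kernels, with normalizing constant $Z(\theta)$, are regular.*

(i) *$k(x,\theta)=\mathrm e^{\theta x}\rho(x)/Z(\theta)$ on an open interval, where $\rho$ is positive and log-concave, and $Z(2a-b)$ and $Z(2b-a)$ are finite.*

(ii) *$k(x,\theta)=\theta^x\rho(x)/Z(\theta)$ on $\{0,1,\dots\}$, where $\rho$ is a positive log-concave sequence, $a>0$ and $Z(b^2/a)<\infty$.*

This covers normal location mixtures on any compact interval, for which (R1) is due to Jia, Polyanskiy & Wu (2023). It covers Poisson mixtures on any compact subinterval of $(0,\infty)$. It also covers gamma mixtures with a fixed shape at least one and rates whose ratios are less than two.

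The bound in Theorem 3(i) is attained. Take the geometric kernel $(1-\theta)\theta^x$ with $b^2<a$, and let $P_0$ be uniform. If $Q$ has atoms $t_1,\dots,t_j$, the coefficients of $w=\prod_i(\theta-t_i)^2$ are bounded by $4^j$. The minimality of the Legendre polynomials then gives
$$c^j\le\int(1-\theta)w\,\mathrm d(P_0-Q)\le2\cdot4^j\,h(f_Q,f_0).$$
Hence $\varepsilon_n\asymp\sqrt{(\log n)/n}$, whereas $\phi_n\asymp(\log n)/\sqrt n$.

### 3.2. Cauchy and logistic kernels

**Proposition 2.** *The Cauchy kernel with location $\theta$ is regular on any compact interval. The logistic kernel with location $\log\theta$ is regular on any compact subinterval of $(0,\infty)$.*

The assumption on $G$ is unaffected by passing from $\theta$ to $\log\theta$. The theorems therefore hold for logistic mixtures in their usual parametrization.

## 4. Discussion

For the models considered here, the questions of Lijoi *et al.* (2007) have the following answers.

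First, a nonparametric prior can attain the parametric rate. It does so exactly at finite mixtures, although these have prior probability zero.

Second, prior concentration governs the posterior through its increments. No separate rate $\eta_n$ appears in (3), but $\phi_n$ itself is always too slow. By (4), $n\phi_n^2$ accumulates the errors at all earlier sample sizes, and the logarithm in $\phi_n\ge c\sqrt{(\log n)/n}$ comes from the harmonic series. This complements the upper bounds on cumulative predictive risk in Barron (1999), and the distinction between sequential and batch minimax risk in Jia *et al.* (2023).

Third, by Theorem 2(iii), no sieve maximum likelihood estimator has a better local rate, however the sieve is chosen.

The proofs use the one-dimensional moment problem on a compact interval. They do not cover unknown scale, unbounded or multivariate mixing distributions, or true densities outside the model.

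## 5. Appendix

In A.1–A.5 we rescale $I$ to $[0,1]$. Unless called signed, a measure is a finite nonnegative measure on $I$. Contour integrals are normalized so that $\oint \mathrm dz/z=1$.

### A.1. Canonical moments of the Dirichlet process

Write $c_j(\mu)=\int\theta^j\,\mathrm d\mu$. The index $\iota(\mu)$ is the number of support points of $\mu$, with interior points counted twice. Let $\mathcal S_m^\pm$ be the polynomials of degree $m$ and leading coefficient $\pm1$ which are nonnegative on $I$ and have all their zeros in $I$. Put $\mathcal S_m=\mathcal S_m^+\cup\mathcal S_m^-$ and
$$\ell_m^\pm(\mu)=\min_{s\in\mathcal S_m^\pm}\int s\,\mathrm d\mu,\qquad r_m=\ell_m^++\ell_m^-,\qquad p_m=\ell_m^+/r_m .$$
The $p_m$ are the canonical moments. We use three classical facts (Karlin & Studden, 1966, Chapters II and IV; Dette & Studden, 1997, Chapter 1).

**(M1)** The vectors $(c_0,\dots,c_m)$ form a closed convex cone. A measure gives a boundary point if and only if its index is at most $m$, that is, if and only if it is carried by the zeros of some $s\in\mathcal S_m$.

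**(M2)** Let $\iota(\mu)\ge m\ge1$. Over measures sharing the moments of $\mu$ of order less than $m$, $c_m$ fills the interval $[c_m(\mu)-\ell_m^+,\,c_m(\mu)+\ell_m^-]$, and $r_m>0$. Each endpoint is attained by a unique measure, called a principal representation. It is carried by the zeros of the corresponding minimizing polynomial.

**(M3)** For fixed $c_0>0$, the map $(c_1,\dots,c_m)\mapsto(p_1,\dots,p_m)$ is a triangular bijection from the interior of the moment space onto $(0,1)^m$. Moreover, $\partial c_j/\partial p_j=r_j=c_0\prod_{i<j}p_i(1-p_i)$.

Let $\nu=\bigotimes_j\nu_j$, where $\nu_j$ is Beta$(\alpha+1,\alpha+1)$ for odd $j$ and Beta$(\alpha,\alpha+2)$ for even $j$.

**Lemma 1.** *Let $\omega$ be positive and continuous, with $\max\omega/\min\omega\le \mathrm e^B$. Under $\Pi$, the first $m$ canonical moments of $\omega P$ have a density with respect to $\nu_1\otimes\dots\otimes\nu_m$ which lies between $\mathrm e^{-C(m+B)}$ and $\mathrm e^{C(m+B)}$.*

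Certain Dirichlet processes are known to be limits of spectral measures of beta ensembles (Nakano, Trinh & Trinh, 2026). Tilting such ensembles by a potential is familiar from the Toda chain (Spohn, 2020). The proof uses both ideas.

**Proof.** Let $P_K=\sum_{i=1}^Kw_i\delta_{x_i}$. The weights are Dirichlet$(\alpha/K,\dots,\alpha/K)$, and independently the nodes have density proportional to $\prod_{i<j}|x_i-x_j|^{2\alpha/K}$ on $I^K$. By Killip & Nenciu (2004, Theorem 2 and Proposition 5.3; see also Gamboa & Rouault, 2010), $p_1,\dots,p_{2K-1}$ are independent, with
$$p_{2j-1}\sim\mathrm{Beta}(\alpha_j+1,\alpha_j+1),\qquad p_{2j}\sim\mathrm{Beta}(\alpha_j,\alpha_{j+1}+2),\qquad\alpha_j=\alpha(1-j/K).$$
The nodes are the eigenvalues of a symmetric tridiagonal matrix whose $j$th row depends only on $p_{2j-4},\dots,p_{2j}$.

Let $U(x)=\int\log|x-y|\,G(\mathrm dy)$. Integration by parts against $\gamma$ shows that $U$ is continuous and of bounded variation. Reweight the law of $P_K$ by $\exp\{-\sum_iV(x_i)\}$, where $V=-\log\gamma+2\alpha(1-1/K)U$.

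Changing $p_1,\dots,p_m$ perturbs the matrix by rank at most $m+2$. By interlacing, $\sum_iV(x_i)$ then changes by at most $m+2$ times the variation of $V$. So the reweighting alters the density of $(p_1,\dots,p_m)$ by a factor $\mathrm e^{O(m)}$, uniformly in $K$. Replacing $P_K$ by the normalization of $\omega P_K$ multiplies the conditional density of the weights by
$$\prod_i\omega(x_i)^{-\alpha/K}\Big\{\sum_iw_i/\omega(x_i)\Big\}^{-\alpha}\in[\mathrm e^{-\alpha B},\mathrm e^{\alpha B}].$$

It remains to let $K\to\infty$. With respect to $G^K$, the reweighted nodes have density proportional to
$$\exp\Big\{-\frac\alpha K\sum_{i\ne j}\kappa(x_i,x_j)\Big\},\qquad\kappa(x,y)=-\log|x-y|+U(x)+U(y)-\int U\,\mathrm dG .$$
The normalizing constant is at least one, by Jensen's inequality. For $Q\in\mathcal P$, $\iint\kappa\,\mathrm dQ\,\mathrm dQ$ is the logarithmic energy of $Q-G$. It is positive, possibly infinite, when $Q\ne G$ (Saff & Totik, 1997, Lemma I.1.8). On a compact set of measures excluding $G$, monotone convergence and compactness therefore give $\iint\min(\kappa,t)\,\mathrm dQ\,\mathrm dQ\ge\eta$ for some $t,\eta>0$. The empirical measure $Q_K$ of the nodes lies in that set with probability at most $\mathrm e^{-\alpha(K\eta-t)}$.

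Thus $Q_K\to G$ in probability. Given the nodes, $P_K$ is a Dirichlet process with parameter $\alpha Q_K$, so its law converges to $\Pi$. Canonical moments are continuous at measures with infinite support, and the bounds pass to the limit. ■

### A.2. An adapted weight

For a signed measure $\mu$ put $\|\mu\|=\|f_\mu/f_0\|_{L_2(F_0)}$. We identify $\mu$ with the vector $f_\mu/f_0$. Then $\|P_0\|=1$ and $\langle\mu,P_0\rangle=\mu(I)$. By (R1),
$$h(f_P,f_0)\le\|P-P_0\|\le\sqrt A\,h(f_P,f_0).\tag{5}$$

Let $\mathcal H$ be the space of functions $\psi(\theta)=E_\theta u$, $u\in L_2(F_0)$, with the quotient norm. It is an infinite-dimensional Hilbert space containing the constants, and $\|\mu\|=\sup\{\int\psi\,\mathrm d\mu:\|\psi\|\le1\}$. By (5), $|\psi|\le C\|\psi\|$. By (R2), $\psi$ has Lipschitz constant at most $C\|\psi\|$, and
$$D_t\psi(\theta)=\frac{\psi(\theta)-\psi(t)}{\theta-t}$$
defines an operator on $\mathcal H$ of norm at most $A$.

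For complex $z$ with $|z-t|<1/A$, put $\chi=\{1-(z-t)D_t\}^{-1}\psi$ in the complexified space. Then $\psi(\theta)=\chi(t)+(\theta-z)D_t\chi(\theta)$. So $\psi(z)=\chi(t)$ extends $\psi$ analytically, and $D_z\psi=D_t\chi$. Let
$$\Omega_j=\{z:\operatorname{dist}(z,I)\le j/(10A)\},\qquad\Gamma_j=\partial\Omega_j .$$
On $\Omega_5$ we have $|\psi(z)|\le C\|\psi\|$, and $D_z$ is analytic with $\|D_z\|\le2A$.

**Lemma 2.** *For every $m\ge1$ and $s\in\mathcal S_m$ there are positive continuous functions $\omega$ and $\tau$ on $I$, with $\max\omega/\min\omega\le \mathrm e^{Cm}$ and $\tau\asymp1$, such that:*

(a) *every $\psi\in\mathcal H$ can be written as $\psi=\omega(R+sF)$, where $R$ is a polynomial of degree less than $m$, $F$ is analytic with $|F|\le C\|\psi\|$ on $\Omega_3$, and both depend linearly on $\psi$;*

(b) *for every polynomial $w$ of degree at most $m$, $\omega\tau w\in\mathcal H$ and $\|\omega\tau w\|\le C\max_{\Gamma_2}|w/s|$.*

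The extremal function in the proof is borrowed from the theory of nearly invariant subspaces (Hitt, 1988).

**Proof.** Let $\mathcal H_s$ consist of those $\psi$ for which $\psi/s$ is analytic. It is closed and has finite codimension, so it is nonzero. If $\psi\in\mathcal H_{\theta s}$, then $D_0\psi=\psi/\theta\in\mathcal H_s$. Repeated division therefore shows that $\mathcal H_{\theta s}\ne\mathcal H_s$. Choose a unit vector $g_1\in\mathcal H_s$ orthogonal to $\mathcal H_{\theta s}$.

The functional $\langle\cdot,g_1\rangle$ depends only on the interpolation data at the zeros of $\theta s$. Hence, for a real polynomial $q_1$ of degree at most $m$,
$$\langle\psi,g_1\rangle=\oint_{\Gamma_5}\frac{q_1(\zeta)\psi(\zeta)}{\zeta s(\zeta)}\,\mathrm d\zeta .$$
Apply this to $\psi+zD_z\psi=\{\theta\psi(\theta)-z\psi(z)\}/(\theta-z)$, with $z$ inside $\Gamma_5$. The term containing $\psi(z)$ gives a rational integrand of order $|\zeta|^{-2}$ at infinity, and contributes zero. So
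$$F_\psi(z):=\langle\psi+zD_z\psi,g_1\rangle=\oint_{\Gamma_5}\frac{q_1(\zeta)\psi(\zeta)}{s(\zeta)(\zeta-z)}\,\mathrm d\zeta .$$
Hermite's interpolation formula gives $q_1\psi=R_1+sF_\psi$ with $\deg R_1<m$, while the definition gives $|F_\psi|\le C\|\psi\|$. In particular, $F_{g_1}=q_1\cdot(g_1/s)$ and $F_{g_1}(0)=1$.

Let $b_1$ and $b_2$ be the monic polynomials formed from the zeros in $\Omega_3$ of $q_1$ and of $g_1/s$. The analytic functions inside $\Gamma_5$ which are bounded by $C$ and equal one at the origin form a compact family. By Hurwitz's theorem, $\deg(b_1b_2)\le C$ and $|F_{g_1}/(b_1b_2)|\asymp1$ on $I$.

Put $q=\pm q_1/b_1$ and $g=\pm g_1/b_2$, with signs making $q$ and $g/s$ positive on $I$. Define $\omega=1/q$ and $\tau=qg/s$. Then $\tau\asymp1$. Also $|q'/q|\le Cm$ on $I$, because $q$ has no zeros in $\Omega_3$. Since $\pm g$ results from applying at most $C$ operators $D_z$ to $g_1$, we have $\|g\|\le C$.

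Hermite's formula now gives $q\psi=R+sF$, with
$$\pm F(z)=\oint_{\Gamma_4}\frac{R_1+sF_\psi}{b_1s}(\zeta)\,\frac{\mathrm d\zeta}{\zeta-z}=\oint_{\Gamma_4}\frac{F_\psi(\zeta)}{b_1(\zeta)}\,\frac{\mathrm d\zeta}{\zeta-z}.$$
This proves (a). Part (b) follows from the maximum principle and the identity
$$\omega\tau w=\frac{gw}{s}=\frac ws(\infty)\,g+\oint_{\Gamma_2}\frac{w(z)}{s(z)}\,D_zg\,\mathrm dz ,$$
which is verified at each $\theta\in I$ by Cauchy's formula. ■

### A.3. The geometry of small balls

Let
$$\sigma_m=\min\{\|Q-P_0\|:Q\text{ a measure},\ \iota(Q)\le m\},\qquad m(\varepsilon)=\min\{m\ge1:\sigma_m\le\varepsilon\}.$$
The first minimum is attained by weak compactness, and $\sigma_0=1$. For $m\ge1$, choose $s\in\mathcal S_m$ vanishing on the support of a minimizer, and take $\omega,\tau$ from Lemma 2. The *weighted moments* of $\mu$ are the moments of $\omega\mu$.

Testing against $\omega\tau s$ gives, for every measure $\mu$,
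$$\int s\omega\,\mathrm d\mu\le C(\sigma_m+\|\mu-P_0\|).\tag{6}$$
In Lemma 2(a), replace $F$ by the first $J\geq0$ terms of its Chebyshev series. The error on $I$ is at most $C\mathrm e^{-cJ}\|\psi\|$. Hence there is a vector $\Lambda_J\mu$, depending linearly on the weighted moments of $\mu$ of order less than $m+J$, with
$$\|\mu-\Lambda_J\mu\|\le C\mathrm e^{-cJ}\int s\omega\,\mathrm d\mu.\tag{7}$$

If $J\ge1$ and $\iota(P_0)>m+J$, then (M2) provides a measure of index at most $m+J$ sharing these weighted moments with $P_0$. Thus, in all cases,
$$\sigma_{m+J}\le C\mathrm e^{-cJ}\sigma_m,\qquad m(\varepsilon/2)\le m(\varepsilon)+C.\tag{8}$$
If $\|Q-P_0\|\le\varepsilon\le1/2$, then $\|Q/Q(I)-P_0\|\le4\varepsilon$. Together with (5) and (8), this shows that
$$N(\varepsilon)\asymp m(\varepsilon)\asymp N(2\varepsilon).\tag{9}$$

Write $B_\varepsilon=\{P\in\mathcal P:\|P-P_0\|\le\varepsilon\}$.

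**Lemma 3.** *There is a constant $H\geq1$ with the following property. If $\varepsilon<1/H$ and $m=m(H\varepsilon)$, then*
$$\int w\omega\,\mathrm dP\asymp\int w\omega\,\mathrm dP_0$$
*for all $P\in B_\varepsilon$ and all polynomials $w$ of degree less than $m$ which are nonnegative on $I$.*

**Proof.** The constants in this proof do not depend on $H$. Since $\sigma_{m-1}>H\varepsilon$, the measure $\mu_0=\omega P_0$ has index at least $m$. Let $s_1,s_2\in\mathcal S_m$ be its two minimizing polynomials, with $s_1$ having the same leading coefficient as $s$. Let $\mu_1,\mu_2$ be the corresponding principal representations, and put $\ell=\int s_1\,\mathrm d\mu_0$ and $r=r_m(\mu_0)$.

Suppose $\mu$ shares the moments of $\mu_0$ of order less than $m$, and $\deg w\le m$. The polynomial $\{w(z)s_1(\theta)-s_1(z)w(\theta)\}/(z-\theta)$ has degree less than $m$ in $\theta$. Integrating it against $\mu-\mu_1$ gives
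$$w(z)\int\frac{s_1\,\mathrm d\mu}{z-\theta}=s_1(z)\int\frac{w\,\mathrm d(\mu-\mu_1)}{z-\theta}.$$
If $t$ is the point of $I$ nearest to $z$, then $\operatorname{Re}\{(z-t)/(z-\theta)\}\ge|z-t|^2/|z-\theta|^2$. Consequently,
$$\Big|\frac{w(z)}{s_1(z)}\Big|\int s_1\,\mathrm d\mu\le C\int|w|\,\mathrm d(\mu+\mu_1)\qquad(z\in\Gamma_1\cup\Gamma_2).\tag{10}$$

*Step 1.* We claim that
$$|s/s_1|\asymp1\ \text{ on }\Gamma_2,\qquad\sigma_m\le Cr.\tag{11}$$
If $\sigma_m=0$, then (6) forces $s=s_1$. Otherwise let $D=\max_{\Gamma_2}|s/s_1|\geq1$. For $\|\psi\|\le1$, Hermite's formula on $\Gamma_2$ writes the function $sF$ of Lemma 2(a) as a polynomial of degree less than $m$ plus $s_1F_1$, with $|F_1|\le CD$ on $I$. Hence
$$\sigma_m\le\|P_0-\mu_1/\omega\|\le CD\ell .$$
Also $\int s\,\mathrm d\mu_1=\int s\,\mathrm d\mu_0-\ell$. So (6) and (10), with $w=s$ and $\mu=\mu_0$, give $|s/s_1|\le C\sigma_m/\ell\le C_1D$ on $\Gamma_1$.

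The function $\log(C_1D)-\log|s/s_1|$ is therefore harmonic and nonnegative outside $\Omega_1$, including at infinity. It equals $\log C_1$ somewhere on $\Gamma_2$. By Harnack's inequality it is at most $C$ on $\Gamma_2$ and at infinity, where its value is $\log(C_1D)$. This proves (11).

*Step 2.* Let $w$ be as in the lemma. Apply (10) with $\mu=\mu_2$, for which $\int s_1\,\mathrm d\mu_2=r$. With (11) and Lemma 2(b), we obtain
$$\Big|\int w\omega\tau\,\mathrm d(P-P_0)\Big|\le\frac{C_2\varepsilon}{r}\int w\omega\tau\,\mathrm dP_0\qquad(P\in B_\varepsilon).\tag{12}$$
Since $\tau\asymp1$, the lemma follows if $r\ge2C_2\varepsilon$.

*Step 3.* Suppose $r<2C_2\varepsilon$. The polynomial $w=s+s_2$ has degree less than $m$ and dominates $s$ on $I$. By (6) and (11), $\int w\,\mathrm d\mu_0\le Cr$. So (12) gives $\int w\omega\,\mathrm dP\le C\varepsilon$ on $B_\varepsilon$. By (7) with $J=0$, any measure sharing the weighted moments of order less than $m$ of some $P\in B_\varepsilon$ lies within $C_3\varepsilon$ of $P_0$. Set $H=2C_3+2$.

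Let $P,P'\in B_\varepsilon$, and suppose that these weighted moments of $P-P'/2$ fall outside the moment cone. By (M1), for some $t\in[0,1/2)$ those of $P-tP'$ belong to a measure $Q$ with $\iota(Q)\le m-1$. Then $\|Q+tP'-P_0\|\le C_3\varepsilon$, so $\|Q/(1-t)-P_0\|\le H\varepsilon$. This contradicts $\sigma_{m-1}>H\varepsilon$. Hence $\int w\omega\,\mathrm dP\ge\frac12\int w\omega\,\mathrm dP'$ for all $P,P'\in B_\varepsilon$ and all $w$ as in the lemma. ■

### A.4. Proof of Theorem 1

Fix $\varepsilon<1/H$ and $m=m(H\varepsilon)$. Assume $s\in\mathcal S_m^+$; in the other case replace $\ell_m^+$ and $p_m$ below by $\ell_m^-$ and $1-p_m$.

For $P\in\mathcal P$, let $\bar P$ be the multiple of $P$ with $\int\omega\,\mathrm d\bar P=\int\omega\,\mathrm dP_0$. Let $T(P)\in\mathbb R^{m-1}$ list the weighted moments of $\bar P$ of orders $1,\dots,m-1$. By Lemma 3 and (6), there is a constant $L$ such that
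$$\bar P(I)\asymp1,\qquad\int s\omega\,\mathrm d\bar P\le L\varepsilon\qquad(P\in B_\varepsilon).$$
Thus $B_\varepsilon\subset\mathcal U:=\{P:\ell_m^+(\omega\bar P)\le L\varepsilon\}$. By (M2), $\int s\omega\,\mathrm d\bar P-\ell_m^+(\omega\bar P)$ depends only on $T(P)$.

Call a value $T(P)$ *central* if $\bar P$ satisfies the comparison in Lemma 3, with a fixed, sufficiently large constant. Central points form a convex set containing $Y_1=T(B_\varepsilon)$. At a central point, the $\ell_j^\pm$ for $j<m$ are comparable to their values at $\omega P_0$. The same then holds for $p_j$ and $1-p_j$ when $j<m$, and for $r_j$ when $j\le m$.

When the canonical moments have law $\nu$, the density of $T$ is $\prod_{j<m}\nu_j(p_j)/r_j$, where $\nu_j(\cdot)$ is the beta density. The conditional probability of $\mathcal U$ given $T$ is $\nu_m([0,L\varepsilon/r_m])$. Over central points, the former varies by a factor $\mathrm e^{O(m)}$ and the latter by a bounded factor. By Lemma 1 there is a number $W>0$ such that, for all Borel sets $Y$ of central points,
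$$\Pi(\mathcal U\cap T^{-1}Y)=\mathrm e^{O(m)}\,W\,|Y| .\tag{13}$$
Here $|Y|$ is Lebesgue measure, read as counting measure if $m=1$. In particular,
$$\Pi(B_\varepsilon)\le \mathrm e^{Cm}W|Y_1| .\tag{14}$$

**Proof of (1).** Contract $Y_1$ towards $T(P_0)$ by a small constant factor, obtaining $Y_2$. Since $\bar P(I)\asymp1$ on $B_\varepsilon$, the factor can be chosen so that each $y\in Y_2$ equals $T(P')$ for some $P'\in B_{\varepsilon/4}$.

Fix such $y$ and $P'$. On $\mathcal U\cap T^{-1}\{y\}$ we have $\int s\omega\,\mathrm d\bar P\le2L\varepsilon$. As $P$ ranges over this set, the weighted moments of $\bar P$ of orders $m,\dots,m+J-1$ fill a convex body $\mathcal C\subset\mathbb R^J$. Contract it by a factor $\eta$ towards the point given by $P'$, obtaining $\mathcal C'$.

Suppose $T(P)=y$ and $P$ gives a point of $\mathcal C'$. Then $\bar P$ shares its weighted moments of order less than $m+J$ with $(1-\eta)\bar P'+\eta\bar P''$, for some $P''\in\mathcal U\cap T^{-1}\{y\}$. Applying (7) with this $J$ and with $J=0$, we get
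$$\|\bar P-\bar P'\|\le C(\mathrm e^{-cJ}+\eta)\varepsilon .$$
Fix constants $J$ and $\eta$ for which this implies $P\in B_{\varepsilon/2}$.

Next we show that $\mathcal C'$ has conditional $\nu$-probability at least $c$ given $\mathcal C$. In canonical coordinates, $\mathcal C=\{p_m\le t\}$ for some $t\in(0,1]$. By (M3), Lebesgue measure has density proportional to
$$\prod_{i=0}^{J-1}\{p_{m+i}(1-p_{m+i})\}^{J-1-i}.$$
For a small constant $\kappa>0$, all but a fraction $\eta^J/2$ of the volume of $\mathcal C$ lies where $p_m/t,p_{m+1},\dots,p_{m+J-1}\in[\kappa,1-\kappa]$. On this region, normalized volume and the conditional law under $\nu$ have comparable densities, uniformly in $t$. Since $\mathcal C'$ occupies a fraction $\eta^J$ of the volume, the assertion follows.

Integrate over $y\in Y_2$ and apply Lemma 1 to $m+J-1$ coordinates. With (14), this gives
$$\Pi(B_{\varepsilon/2})\ge \mathrm e^{-Cm}W|Y_2|\ge \mathrm e^{-C'm}\,\Pi(B_\varepsilon).$$
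For $\varepsilon\ge1/H$ we simply have $\Pi(B_{\varepsilon/2})\ge c$. Indeed, $\|P-P_0\|$ is bounded by a constant times the Kantorovich distance, and $\Pi$ has full support in the compact space $\mathcal P$. Now (1) follows from (5) and (9).

**Proof of (2).** It suffices to find constants $M>1$ and $\varepsilon_0$ such that
$$\Pi(B_{M\varepsilon})\ge \mathrm e^{cm}\,\Pi(B_\varepsilon)\qquad(\varepsilon\le\varepsilon_0).\tag{15}$$
Iterating (15), and using (5), (9) and the monotonicity of $N$, then gives (2).

*Large $m$.* Let $d=\lfloor m/4\rfloor$. We first construct a $d$-dimensional space of perturbations of $P_0$. By (6) and (7), there is an $m$-dimensional subspace $V$ with $\int\operatorname{dist}(\delta_\theta,V)\,\mathrm dP_0\le C\varepsilon$. Let $\mathcal Z$ be the orthogonal projection on $V$ of $\{\xi P_0:|\xi|\le1\}$. John's theorem gives a centred, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal Z\subset\sqrt m\,\mathcal E$.

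Let $e_1,\dots,e_m$ be unit vectors along its axes, in decreasing order of length. Let $\beta$ be the $d$th semi-axis and $V'$ the span of $e_1,\dots,e_d$. For $i>d$ we have $\int|\langle\delta_\theta,e_i\rangle|\,\mathrm dP_0\le\sqrt m\,\beta$. Therefore
$$\int\operatorname{dist}(\delta_\theta,V')\,\mathrm dP_0\le m^{3/2}\beta+C\varepsilon .$$
By Carathéodory's theorem, some $Q\in\mathcal P_{d+2}$ has the same projection on $V'$ as $P_0$ and the same value of this integral. Hence $\sigma_{2d+4}\le2m^{3/2}\beta+C\varepsilon$. On the other hand, (8) and $\sigma_{m-1}>\varepsilon$ give $\sigma_{2d+4}\ge c\,\mathrm e^{cm}\varepsilon$. It follows that $\beta\ge m\varepsilon$ for large $m$.

Choose $|\xi_i|\le1$ such that $\xi_iP_0$ projects to $\beta e_i$, for $i\le d$. Every $\xi$ in their span satisfies $\sup|\xi|\le\sqrt m\,\|\xi P_0\|/\beta$. Impose the two constraints $\int\xi\,\mathrm dP_0=\int\xi\omega\,\mathrm dP_0=0$, and let $\Xi$ be the ball $\|\xi P_0\|\le D\varepsilon$ in the resulting space. For any constant $D$, all members of $\Xi$ satisfy $|\xi|\le1/2$ once $m\ge m_0(D)$.

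For $\xi\in\Xi$ put
$$Y_\xi=\tfrac12Y_1+\tfrac12T\{(1+\xi)P_0\},\qquad S_\xi=\mathcal U\cap T^{-1}Y_\xi .$$
The points of $Y_\xi$ are central. By (13) and (14), $\Pi(S_\xi)\ge \mathrm e^{-C_4m}\Pi(B_\varepsilon)$.

If $P\in S_\xi$, then $\bar P$ shares its weighted moments of order less than $m$ with $\mu=\{\bar P'+(1+\xi)P_0\}/2$, for some $P'\in B_\varepsilon$. Both measures give $s\omega$ an integral at most $C\varepsilon$, so $\|\bar P-\mu\|\le C\varepsilon$ by (7). Taking components along $P_0$ and orthogonal to it, we find for $\varepsilon\le\varepsilon_0$ that
$$\bar P(I)\ge\tfrac14,\qquad\big\|\bar P(I)(P-P_0)-\tfrac12\xi P_0\big\|\le C_5\varepsilon .$$
Neither $C_4$ nor $C_5$ depends on $D$.

Thus $S_\xi\subset B_{(2D+4C_5)\varepsilon}$, and $S_\xi\cap S_{\xi'}=\emptyset$ whenever $\|(\xi-\xi')P_0\|>4C_5\varepsilon$. For $D>4C_5$, comparison of volumes provides at least $\{D/(4C_5)\}^{d-2}$ members of $\Xi$ with this separation. Fix $D$ so that this number exceeds $\mathrm e^{(C_4+1)m}$ for all $m\ge24$. This proves (15) for $m\ge m_0$, where $m_0$ is now a constant.

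*Bounded $m$.* Let $m<m_0$. The model is connected and has positive diameter, so for small $\varepsilon$ there is $P_1$ with $h(f_{P_1},f_0)=3\varepsilon$. Denote the functions $N,\pi$ at $P_1$ by $N_1,\pi_1$. By (9), $N_1(\varepsilon)\le CN_1(4\varepsilon)\le CN(\varepsilon)\le C'$. Applying (1) at $P_1$ gives
$$\pi_1(\varepsilon)\ge c\,\pi_1(4\varepsilon)\ge c\,\Pi(B_\varepsilon).$$
The Hellinger $\varepsilon$-ball around $P_1$ is disjoint from $B_\varepsilon$, and both lie in $B_{4\sqrt A\varepsilon}$. Hence $\Pi(B_{4\sqrt A\varepsilon})\ge(1+c)\Pi(B_\varepsilon)$, which proves (15). ■

### A.5. Proofs of Theorem 2 and Theorem 3

Definition (3) gives $\varepsilon_n\le2$, $N(\varepsilon_n)\le n\varepsilon_n^2$ and $\varepsilon_n^2\le N(\varepsilon_n/2)/n+\varepsilon_n^2/4$. By (9),
$$n\varepsilon_n^2\asymp N(\varepsilon_n).\tag{16}$$

**Proof of Theorem 2.** Let $\Pi'$ be the prior conditioned on $h(f_P,f_0)\le\varepsilon_n$. We use the negative moment bound from the proof of Lemma 1 of Lijoi *et al.* (2007). By Jensen's inequality and (R1),
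$$E_0I_n^{-1}\le\frac1{\pi(\varepsilon_n)}\int\{1+d_2(f_P,f_0)\}^n\,\Pi'(\mathrm dP)\le\frac{\mathrm e^{An\varepsilon_n^2}}{\pi(\varepsilon_n)} .\tag{17}$$

(i) Let $t\ge M\varepsilon_n$ and $S=\{t<h(f_P,f_0)\le2t\}$. Apply (6) and (7) with $m=m(t)$ and a large constant $J$. They place $S$ within $t/8$ of a subspace of dimension $m+J$. Hence $S$ can be partitioned into at most $\mathrm e^{CN(\varepsilon_n)}$ nonempty sets $S_i$, each contained in a $\|\cdot\|$-ball of radius $t/4$.

By (5), $h(f_P,f_0)\ge t/(2\sqrt A)$ on the closed convex hull of $S_i$. Successive conditioning, as in Walker (2004), gives
$$E_0I_{n,S_i}^{1/2}\le\Pi(S_i)^{1/2}\{1-t^2/(8A)\}^n .$$
Since $\Pi_n(S)\le\Pi_n(S)^{1/4}$, the Cauchy–Schwarz inequality and (17) yield
$$E_0\Pi_n(S)\le\Big(\sum_iE_0I_{n,S_i}^{1/2}\Big)^{1/2}\big(E_0I_n^{-1}\big)^{1/4}\le \mathrm e^{Cn\varepsilon_n^2-cnt^2}\Big\{\frac{\pi(2t)}{\pi(\varepsilon_n)}\Big\}^{1/4}.$$
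By (1), the ratio is at most $\exp\{Cn\varepsilon_n^2\log(4t/\varepsilon_n)\}$. Summing over $t=2^iM\varepsilon_n$, $i\ge0$, proves (i) for large $M$.

(ii) Let $S=\{h(f_P,f_0)\le\delta\varepsilon_n\}$. Then
$$E_0\Pi_n(S)\le E_0\Pi_n(S)^{1/2}\le\{\pi(\delta\varepsilon_n)\,E_0I_n^{-1}\}^{1/2}.$$
Now use (2), (16) and (17).

(iii) We may assume that $\delta$ is small. For given data, consider the set of $P$ with $h(f_P,f_0)\le\varepsilon_n$ and $h(\hat f_n,f_P)\le\delta\varepsilon_n$. If nonempty, it lies within Hellinger distance $2\delta\varepsilon_n$ of any of its members $P_1$. At $P_1$ we have $N_1(\varepsilon_n)\ge N(2\varepsilon_n)$ and $\pi_1(\varepsilon_n)\le\pi(2\varepsilon_n)$. By Theorem 1, the set has $\Pi'$-mass at most $(C\delta)^{cn\varepsilon_n^2}$. The Cauchy–Schwarz inequality gives
$$\int F_P^\infty\{h(\hat f_n,f_P)\le\delta\varepsilon_n\}\,\Pi'(\mathrm dP)\le\Big(\int E_0R_n^2\,\mathrm d\Pi'\Big)^{1/2}(C\delta)^{cn\varepsilon_n^2/2}.$$
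By (R1), $\int E_0R_n^2\,\mathrm d\Pi'\le \mathrm e^{An\varepsilon_n^2}$, and (iii) follows.

The final assertion follows from (i), (ii) and $n\varepsilon_n^2\ge1$. ■

**Proof of Theorem 3.** (i) By (8) and $\varepsilon_n\ge n^{-1/2}$,
$$m(\varepsilon_n)\le m(n^{-1/2})\le m(\varepsilon_n)+C\log(2\sqrt n\,\varepsilon_n).$$
With (9) and (16), this gives $n\varepsilon_n^2\asymp m(n^{-1/2})\asymp N(n^{-1/2})$. The logarithmic bound follows from (8). The function $m(\cdot)$ is bounded exactly when some $\sigma_m$ vanishes. By (6), this happens exactly when $P_0$ has finite support.

(ii) Put $\Sigma(\varepsilon)=\int_\varepsilon^1m(t)\,\mathrm dt/t$. Iterating (1) and (2), and using (9), gives $-\log\pi(\varepsilon)\asymp\Sigma(\varepsilon)$ for small $\varepsilon$. From (8),
$$c\max\{\log(1/\varepsilon),\,m(\varepsilon)^2\}\le\Sigma(\varepsilon)\le C\log^2(1/\varepsilon).$$
Thus, for large $n$,
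$$n^{-1/2}\le\phi_n\le Cn^{-1/2}\log n,\qquad m(n^{-1/2})\le C\,\Sigma(n^{-1/2})/\sqrt{\log n}.$$
Over this range for $\phi_n$, the function $\Sigma$ varies by at most $C\,m(n^{-1/2})\log\log n$, which is negligible compared with $\Sigma(n^{-1/2})$. Therefore
$$n\phi_n^2\asymp\Sigma(n^{-1/2})\asymp\sum_{j=1}^n\frac{m(j^{-1/2})}{j}\asymp\sum_{j=1}^n\varepsilon_j^2 .$$
The second part of (4) follows from the bound on $m(n^{-1/2})$. ■

### A.6. Proofs of Proposition 1 and Proposition 2

**Proof of Proposition 1.** Take arbitrary $P,P_0\in\mathcal P$, and put $g=f_P/f_0$ and $\beta=f_P^2/f_0$.

(i) The logarithmic derivative of $f_P/\rho$ lies in $[a,b]$. The functions $\mathrm e^{(2b-a)x}\rho(x)$ and $\mathrm e^{(2a-b)x}\rho(x)$ are log-concave and integrable. Fix an interval $[x_0-\eta,x_0+\eta]$ in the sample space. It follows that
$$\beta(y)\le C\mathrm e^{-c|y-x|}\beta(x)\quad\text{if }\ x_0-\eta\le x\le y\ \text{ or }\ y\le x\le x_0+\eta .\tag{18}$$

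The function $\log g$ is $(b-a)$-Lipschitz, and $g(x_0)\le C$. Choose a constant $M$ exceeding this bound and $4\mathrm e^{(b-a)\eta}$. The set $\{g\le M\}$ contributes at most $Ch^2(f_P,f_0)$ to $\int(g-1)^2f_0$. Elsewhere the integrand is at most $\beta$.

Let $x_1$ be the first point to the right of $x_0$ with $g(x_1)=M$, if there is one. Then $4\le g\le C$ on $[x_1-\eta,x_1]$, and (18) gives
$$\int_{x>x_1}\beta\le C\int_{x_1-\eta}^{x_1}\beta\le C'h^2(f_P,f_0).$$
The left tail is treated in the same way, which proves (R1).

For (R2), take $P=\delta_t$ and let $u_1=u-E_tu$. By (R1), $\|u_1\|\le C\|u\|$ in $L_2(F_0)$. Put
$$v(x)=\frac1{k(x,t)}\int_{y>x}u_1(y)k(y,t)\,\mathrm dy=-\frac1{k(x,t)}\int_{y<x}u_1(y)k(y,t)\,\mathrm dy .$$
Use the first expression for $x\ge x_0$ and the second for $x<x_0$. By (18),
$$|v(x)|\sqrt{f_0(x)}\le C\int \mathrm e^{-c|y-x|}\,|u_1(y)|\sqrt{f_0(y)}\,\mathrm dy ,$$
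so Young's inequality gives $\|v\|\le C\|u\|$. This bound and (R1) justify Fubini's theorem. Since $k(x,\theta)/k(x,t)$ is proportional to $\mathrm e^{(\theta-t)x}$ and $E_tu_1=0$,
$$(\theta-t)E_\theta v=\int u_1(y)k(y,t)\Big\{\frac{k(y,\theta)}{k(y,t)}-\frac{k(x_0,\theta)}{k(x_0,t)}\Big\}\,\mathrm dy=E_\theta u-E_tu .$$

(ii) Now (18) holds for all integers $0\le x\le y$. At the first integer $x_1$ with $g(x_1)>4$, if there is one, we have $g(x_1)\le C$. Hence $\sum_{x\ge x_1}\beta(x)\le C\beta(x_1)\le C'h^2(f_P,f_0)$, which gives (R1). Condition (R2) follows as above, with
$$v(x)=\frac{1}{t\,k(x,t)}\sum_{y>x}u_1(y)k(y,t).$$

In both cases, (R3) follows from the linear independence of exponentials. ■

**Proof of Proposition 2.** For both kernels the ratios $k(x,\theta)/k(x,t)$ are bounded, which gives (R1). Distinct parameters give distinct complex poles, which gives (R3).

For the Cauchy kernel, $E_\theta u=\operatorname{Re}\Phi(\theta+\mathrm i)$. Here $\Phi$ belongs to the Hardy space $H^2$ of the disc, transferred conformally to the upper half-plane, and $\|\Phi\|\le C\|u\|$. The function $\{\Phi(z)-\Phi(t+\mathrm i)\}/(z-t-\mathrm i)$ lies in the same space, with norm at most $C\|u\|$. The real part of its boundary value is the function $v$ required in (R2).

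For the logistic kernel, $y=\mathrm e^x$ has density $\theta/(\theta+y)^2$. In this variable put
$$v(y)=-\frac{u(y)}{t+y}+\int_y^\infty\frac{u(z)}{(t+z)^2}\,\mathrm dz .$$
Then $\|v\|\le C\|u\|$, and Fubini's theorem gives
$$(\theta-t)E_\theta v=\int_0^\infty u(y)\,\frac{(\theta-t)(y^2-\theta t)}{(\theta+y)^2(t+y)^2}\,\mathrm dy=E_\theta u-E_tu .\qquad■$$
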